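# Greedy Bandit Agents Learn on Every Large Undirected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents who face the same multi-armed bandit and never explore. Each agent sees the rewards of its neighbors in a fixed graph and always pulls the arm that looks best. A lone greedy agent can lock onto a wrong arm with constant probability. Bala and Goyal showed in 1998 that some networks remove this failure and others do not. We determine which networks remove it, and at what rate. The failure probability is at most $e^{-\lambda I}$, where $I$ is the large-deviation rate of one sample and $\lambda$ is the value of an explicit linear program on the graph. For every graph, $\lambda$ is the largest constant for which this holds on all instances. It follows that a small, universally observed group in a society with bounded neighborhoods is the only obstruction to learning. Every connected undirected graph has $\lambda\ge 2\sqrt N-1$, and the worst-case failure probability over these graphs is $e^{-\Theta(\sqrt N)}$. Moreover, $\Theta(\log^2T)$ agents are necessary and sufficient to give every agent bounded regret up to time $T$ on all such graphs. The analysis extends to myopic Bayesian agents. There it proves the Zollman effect: for all parameter values, large sparse regular networks are exponentially more reliable than the complete network.

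## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses among arms with unknown reward distributions [1]. The simplest strategy, called greedy, always pulls the arm with the highest estimate. It is what a self-interested, short-sighted user would do, and it is known to fail. A few unlucky samples can make the learner abandon the best arm forever, which causes linear regret [2].

Such users rarely act alone. Farmers, physicians and customers also see the outcomes of their acquaintances. Bala and Goyal [3] modeled this by placing myopic agents on a graph. Different agents see different data, so one may keep an arm that others have dropped and later win them back. Bala and Goyal proved that a connected society reaches agreement. They also gave sufficient conditions for agreement on the best arm, the main structural one being that many optimistic agents have pairwise disjoint neighborhoods. In the other direction, they showed that a small "royal family" observed by everyone can mislead an arbitrarily large society.

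Most networks fall between these two cases. In an undirected graph of diameter two, for example, no two neighborhoods are disjoint. To our knowledge, neither a necessary and sufficient condition nor a rate for general graphs has been found. Quantitative comparisons between networks have relied on simulation. The best known is Zollman's observation [4] that a cycle finds the best arm more often than a complete graph. Later simulations detected this effect in only part of the parameter space [5]. This leaves the following question.

*On which networks do agents who never explore find the best arm, and how does their failure probability depend on the graph?*

We answer it with one graph parameter $\lambda(\mathbb G)$, which acts as the effective size of the population. It equals $N$ on regular graphs. It is at least $2\sqrt N-1$ whenever observation is mutual, and it can stay bounded when observation is one-directional.

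**Technical Challenges:** The society fails only if every agent is misled, so one would like to multiply the agents' error probabilities. Two kinds of dependence prevent this.

First, neighborhoods overlap, and one bad sample can mislead many agents. Keeping only disjoint neighborhoods is wasteful. On a regular graph of diameter two and degree $O(\sqrt N)$, it yields an exponent of order $\sqrt N$, whereas the correct order is $N$.

Second, sampling is adaptive. Which samples two agents share depends on the history of the whole network. We handle both difficulties by applying Finner's generalization of Hölder's inequality [6] to the agents' Doob martingales, one round at a time.

**Contributions:**

1. For every strongly connected graph, we find the exact worst-case failure exponent relative to the single-sample rate (Theorems 1 and 3). This gives a necessary and sufficient condition for learning (Corollary 1).
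2. On undirected graphs, we bound each agent's regret by a constant that does not depend on the graph, plus $T$ times an exponentially small term (Theorem 2).
3. We obtain the square-root upper bound and the same characterization for the Bayesian agents of [3], with no forced sampling (Theorem 4 and Corollary 2).
4. We prove the Zollman effect for large populations, at all parameter values (Theorem 5).

**Related Work:** The closest work is [3], from which we take the model and the agreement argument of Lemma 5. Failure probabilities for myopic agents who share one history are studied in [2, 7]. In [8], a platform designs what short-lived agents see in order to make them explore. Here the graph is arbitrary and the agents are long-lived. Cooperative bandit algorithms such as [9, 10] obtain low regret on networks through deliberate exploration. Mossel, Sly and Tamuz [11] prove learning on all large undirected graphs in a different model, where agents hold fixed private signals and actions produce no new samples.

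Finner's inequality also yields the tail bounds for read-$k$ families [12], where the dependence pattern is fixed in advance. For undirected graphs, our linear program is the fractional efficient domination number, and square-root bounds on efficiency appear in that literature [13, 14]. The hub graphs in our lower bounds follow the small monopolies of Linial, Peleg, Rabinovich and Saks [15].

## 2 Problem Formulation

The agents are the vertices $[N]=\{1,\dots,N\}$ of a strongly connected directed graph $\mathbb G$. Agent $i$ observes the arms and rewards of a set $\mathcal N_i$ of agents, which includes $i$ itself. Write $d_i=|\mathcal N_i|$. The graph is *undirected* if $j\in\mathcal N_i$ implies $i\in\mathcal N_j$. It is *regular* if it is undirected and all $d_i$ are equal. Agents relay nothing and know nothing else about the graph.

There are $M\ge2$ arms. Arm $k$ has a reward law $\nu_k$ on $[0,1]$ with mean $\mu_k$, where $\mu_1>\mu_2\ge\dots\ge\mu_M$. We call $(\nu_1,\dots,\nu_M)$ the *instance* and put $\Delta=\mu_1-\mu_2$.

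In round $t\ge 1$, each agent $i$ pulls an arm $a_i(t)$. Let $\mathcal G_t$ be the $\sigma$-field generated by everything before round $t$, together with the arms chosen in round $t$. Given $\mathcal G_t$, the rewards of round $t$ are independent and have the laws of the chosen arms.

The network *learns* if every agent pulls arm 1 in all sufficiently late rounds. Let $\mathcal F$ be the event that it does not. The regret of agent $i$ is
$$R_i(T)=\mathbf E\sum_{t=1}^T\big(\mu_1-\mu_{a_i(t)}\big).$$
Our goal is to bound $\mathbf P(\mathcal F)$ and $R_i(T)$ in terms of $\mathbb G$.

## 3 Algorithms

Two quantities appear throughout.

**Single-sample rate:** For $X\sim\nu_1$ and $x<\mu_1$, let
$$I(x)=\sup_{s\ge0}\big\{-sx-\ln\mathbf E\,e^{-sX}\big\}.$$
This is at least the Bernoulli KL-divergence between $x$ and $\mu_1$, and hence at least $2(\mu_1-x)^2$ [16].

**Packing and effective size:** A *packing* is a vector $z\in[0,\infty)^N$ with $\sum_{i:\,j\in\mathcal N_i}z_i\le1$ for every $j$. In words, the observers of any one agent have total weight at most one. In particular, $z_i\le1$. The *effective size* of $\mathbb G$ is
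$$\lambda(\mathbb G)=\max_{z\text{ a packing}}\sum_i z_id_i=\min\Big\{\sum_jy_j:\ y\ge0,\ \sum_{j\in\mathcal N_i}y_j\ge d_i\ \text{ for all } i\Big\}.\tag{1}$$
The second equality is linear programming duality. Taking $y\equiv1$ shows that $\lambda(\mathbb G)\le N$.

### 3.1 Networked Greedy

**Initialization:** In round 0, every agent draws one independent sample of every arm. These samples are observed like all others.

In each round $t\ge1$, agent $i$ takes two steps.

1. **Decision Making:** For each arm, it averages all rewards from that arm that it has observed. It pulls an arm with the largest average, breaking ties arbitrarily.
2. **Observation:** It records the arms and rewards of the agents in $\mathcal N_i$.

#### 3.1.1 Results

**Theorem 1.** *If all agents follow networked greedy, then*
$$\mathbf P(\mathcal F)\le\exp\big(-\lambda(\mathbb G)\,I(\mu_2)\big).$$
*If $\mathbb G$ is undirected, then $\lambda(\mathbb G)\ge2\sqrt N-1$. If $\mathbb G$ is regular, then $\lambda(\mathbb G)=N$.*

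The bound does not depend on the number of arms. The next result shows that learning is also fast, whatever the diameter and the degrees. Let $K_i$ be the total number of rounds $t\ge1$ with $a_i(t)\ne1$.

**Theorem 2.** *Let $\mathbb G$ be undirected, and let all agents follow networked greedy. There is an event $\mathcal S$ of probability at least $1-e^{-\lambda(\mathbb G)\Delta^2/2}$ such that, for every agent $i$ and every $s\ge1$,*
$$\mathbf P\big(K_i>50Ms/\Delta^3,\ \mathcal S\big)\le2e^{-s}.$$
*Consequently, for every $T$,*
$$R_i(T)\le\frac{87M}{\Delta^3}+T\,e^{-\lambda(\mathbb G)\Delta^2/2}.$$

**Lower Bound:** Theorem 1 is sharp in two senses. For each graph, its constant cannot be improved. For each fixed Bernoulli instance, the order $\sqrt N$ cannot be improved.

**Theorem 3.** *Let all agents follow networked greedy.*

*(a) For every $\mathbb G$ and every $\eta>0$, some two-armed instance has $0<I(\mu_2)<\infty$ and*
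$$\mathbf P(\mathcal F)\ge\exp\big(-(1+\eta)\,\lambda(\mathbb G)\,I(\mu_2)\big).$$

*(b) For every Bernoulli instance with means in $(0,1)$, there is a constant $C$ with the following property. For every $N$, some connected undirected graph with at most $CN$ edges makes all agents pull arm 2 in all rounds $t\ge1$ with probability at least $e^{-C\sqrt N}$.*

**Remark 1.** By Theorem 2, $N\ge(1+\Delta^{-2}\ln T)^2$ agents ensure $R_i(T)\le87M/\Delta^3+1$ on every connected undirected graph. On regular graphs, $N\ge2\Delta^{-2}\ln T$ suffices. Conversely, if $N\le(\ln T)^2/(4C^2)$, then every agent on the graph of Theorem 3(b) has regret at least $\Delta\sqrt T$. The population needed to replace exploration on all undirected graphs is therefore $\Theta(\log^2T)$. □

Call a set of agents a *royal family* if it meets every $\mathcal N_i$. Let $\gamma(\mathbb G)$ be the smallest size of such a set, and let $d_{\max}(\mathbb G)=\max_id_i$.

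**Corollary 1.** *For a sequence $\mathbb G_n$ of strongly connected graphs, the following are equivalent.*

*(i) For every instance, the failure probability of networked greedy on $\mathbb G_n$ tends to zero.*

*(ii) $\lambda(\mathbb G_n)\to\infty$.*

*(iii) $\gamma(\mathbb G_n)+d_{\max}(\mathbb G_n)\to\infty$.*

**Proof Sketch of Theorems 1 and 2:** On $\mathcal F$, every agent's final estimate of arm 1 is at most $\mu_2$ (Lemma 5). For agent $i$ this has probability at most $e^{-d_iI(\mu_2)}$ (Lemma 2). Lemma 4 lets us multiply these probabilities after raising them to the powers $z_i$. For the regret, we find a nearby agent whose estimate of arm 1 is never low, and bound the time its choice needs to spread along a shortest path. ∎

### 3.2 Networked Bayesian Greedy

We now turn to the Bayesian agents of [3]. There is a finite set $\Theta$ of states. In state $\theta$, arm $k$ has a law $\nu_{\theta,k}$ on $[0,1]$ with mean $\mu_k(\theta)$. The true state $\theta^*$ gives the instance of Section 2, and all probabilities refer to it.

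Agent $i$ has a prior $\pi_i$ with $\pi_i(\theta^*)>0$. There is no round 0. Each agent applies Bayes' rule to the rewards it observes and draws no inference from its neighbors' choices. It pulls an arm of largest posterior mean, using a fixed rule for ties.

Define the *prior doubt* of agent $i$ by
$$b_i=\sum_{\theta\in\Theta}c_{i,\theta},\qquad c_{i,\theta}=\frac{\pi_i(\theta)}{\pi_i(\theta^*)}\cdot\frac{(\mu_2-\mu_1(\theta))^+}{\Delta}.$$
Agent $i$ is an *optimist* if $a_i(1)=1$ and $b_i\le1$. This holds whenever $\pi_i(\theta^*)$ is close enough to one. In the basic case of two states, one risky arm and one known arm, the optimists are exactly the agents who start with the better arm.

#### 3.2.1 Results

**Theorem 4.** *Let all agents be Bayesian greedy, and let $n_i$ be the number of agents in $\mathcal N_i$ who pull arm 1 in round 1. For every packing $z$,*
$$\mathbf P(\mathcal F)\le\prod_i\big(b_i\,e^{-n_i\Delta^2}\big)^{z_i/2}.$$
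*In particular, if $\mathbb G$ is undirected, $m$ agents are optimists, and $B=\max\{1,b_1,\dots,b_N\}$, then*
$$\mathbf P(\mathcal F)\le\sqrt B\,e^{-\Delta^2\sqrt m/2}.$$

The optimists may be placed anywhere, and the degrees may be unbounded.

**Corollary 2.** *Conditions (ii) and (iii) of Corollary 1 are also equivalent to the following. For every Bayesian model as above, and all priors under which every agent is an optimist, the failure probability on $\mathbb G_n$ tends to zero.*

The *Zollman model* [4], in the form used in [5], is the following special case.

- Arm 2 has a known law with mean $1/2$.
- A pull of arm 1 returns the fraction of successes in $n_0$ independent trials.
- The success probability is $1/2+\epsilon$ in the true state and $1/2-\epsilon$ in the other state, where $0<\epsilon<1/2$.
- The agents' prior probabilities of the true state are independent and uniform on $(0,1)$.

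Put
$$\rho=(1-4\epsilon^2)^{n_0/2},\qquad\omega=\frac{1+\rho}2,\qquad\kappa=\frac{1+\rho\ln2}{1+\rho}<1.$$

**Theorem 5.** *Fix any $\epsilon$ and $n_0$ in the Zollman model.*

*(a) Every $\mathbb G$ satisfies $\mathbf P(\mathcal F)\le\omega^{\lambda(\mathbb G)}$. If $\mathbb G$ is regular with $d_i=d$, then $\mathbf P(\mathcal F)\le\omega^N\kappa^{N/d}$.*

*(b) The complete graph satisfies $\mathbf P(\mathcal F)\ge c\,\omega^N/N$, where $c>0$ depends only on $\epsilon$ and $n_0$.*

**Remark 2.** The failure probability of the cycle, divided by that of the complete graph, is thus at most $N\kappa^{N/3}/c$. More generally, connected regular graphs of degree $o(N/\ln N)$ beat the complete graph for large $N$. When $\rho$ is small, both probabilities are tiny, so simulations of easy problems will rarely see either network fail. Sparsity alone does not give reliability: the graphs of Theorem 3(b) have $O(N)$ edges, and networked greedy fails on them far more often than on the complete graph. □

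## 4 Analysis

Products of powers use the convention $0^0=1$. Let $\mathbf Q$ be the law of an array $(Y_k(n))_{k\in[M],\,n\ge1}$ of independent entries with $Y_k(n)\sim\nu_k$. Write $\bar Y_k(n)$ for the average of the first $n$ entries of row $k$, and $\mathbf Qf$ for the integral of $f$.

### Preliminary results

**Lemma 1** (Finner [6]). *Let $\xi_1,\dots,\xi_N$ be independent. For each $i$, let $g_i\ge0$ be an integrable function of $(\xi_j)_{j\in\mathcal N_i}$. For every packing $z$,*
$$\mathbf E\prod_ig_i^{z_i}\le\prod_i(\mathbf Eg_i)^{z_i}.$$

**Lemma 2.** *For $x<\mu_1$ and $d\ge1$,*
$$\mathbf Q\big(\exists n\ge d:\ \bar Y_1(n)\le x\big)\le e^{-dI(x)}.$$
*If $x\ge0$, this probability is also at most $1-(\mu_1-x)$. For every arm $k$ and $\delta>0$, each of the events $\{\exists n\ge d:\bar Y_k(n)\le\mu_k-\delta\}$ and $\{\exists n\ge d:\bar Y_k(n)\ge\mu_k+\delta\}$ has probability at most $e^{-2d\delta^2}$.*

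**Proof of Lemma 2:** Take $s\ge0$ such that $c=-sx-\ln\mathbf Ee^{-sX}\ge0$. The process $\exp\big(sn(x-\bar Y_1(n))+cn\big)$ is a nonnegative martingale with mean one. On the first event it reaches $e^{cd}$. Ville's inequality and optimization over $s$ give the first bound.

The same argument applies to $Y_k$ and to $1-Y_k$. Together with Hoeffding's lemma, it gives the last two bounds.

Finally, $1-\bar Y_1(n)$ is a nonnegative reverse martingale. By Doob's maximal inequality, it reaches $1-x$ with probability at most $(1-\mu_1)/(1-x)\le1-(\mu_1-x)$. ∎

### Fractional independence

The next two lemmas hold however the agents choose their arms.

Call a bounded nonnegative process $Z_i(t)$ a *local supermartingale* of agent $i$ if, in each round $t$:

- $Z_i(t-1)$ is $\mathcal G_t$-measurable;
- given $\mathcal G_t$, $Z_i(t)$ is a function of the round-$t$ rewards of the agents in $\mathcal N_i$;
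- $\mathbf E[Z_i(t)\mid\mathcal G_t]\le Z_i(t-1)$.

**Lemma 3.** *If each $Z_i$ is a local supermartingale of agent $i$ and $z$ is a packing, then $\mathbf E\prod_iZ_i(t)^{z_i}$ is nonincreasing in $t$.*

**Proof of Lemma 3:** Given $\mathcal G_t$, the agents' rewards are independent. Lemma 1 therefore gives
$$\mathbf E\Big[\prod_iZ_i(t)^{z_i}\,\Big|\,\mathcal G_t\Big]\le\prod_i\mathbf E[Z_i(t)\mid\mathcal G_t]^{z_i}\le\prod_iZ_i(t-1)^{z_i}.$$
Take expectations. ∎

The *tape* of agent $i$ is the array $Y^i$ whose row $k$ lists the rewards of arm $k$ in the order in which $i$ observes them. Rewards from the same round are ordered by agent label. Positions that are never filled are copied from an auxiliary array with law $\mathbf Q$. The auxiliary arrays of the agents are independent of each other and of the play.

**Lemma 4.** *Each tape $Y^i$ has law $\mathbf Q$. For all $\mathbf Q$-integrable $f_1,\dots,f_N\ge0$ and every packing $z$,*
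$$\mathbf E\prod_if_i(Y^i)^{z_i}\le\prod_i(\mathbf Qf_i)^{z_i}.\tag{2}$$

**Proof of Lemma 4:** Suppose first that each $f_i$ is bounded and depends on finitely many entries. Define $Z_i(t)$ by fixing the entries that agent $i$ has observed by the end of round $t$ and integrating $f_i$ over the other entries under $\mathbf Q$. Before the first round, $Z_i$ equals $\mathbf Qf_i$.

The positions filled in round $t$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, they receive independent rewards from agents in $\mathcal N_i$, each with the law that $\mathbf Q$ assigns to its position. (In round 0, an agent's reward is its vector of $M$ samples.) By Fubini's theorem, $\mathbf E[Z_i(t)\mid\mathcal G_t]=Z_i(t-1)$, so Lemma 3 applies.

Only finitely many positions matter, so $Z_i(t)$ is eventually equal to some $Z_i(\infty)$. Bounded convergence gives
$$\mathbf E\prod_iZ_i(\infty)^{z_i}\le\prod_i(\mathbf Qf_i)^{z_i}.$$
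Given the whole play, the variables $f_i(Y^i)$ are independent with means $Z_i(\infty)$. Since $z_i\le1$, Jensen's inequality bounds the conditional mean of $\prod_if_i(Y^i)^{z_i}$ by $\prod_iZ_i(\infty)^{z_i}$. This proves (2) for such functions.

Now let $z$ be the $i$th unit vector, and apply (2) to $f_i$ and to $\|f_i\|_\infty-f_i$. This gives $\mathbf Ef_i(Y^i)=\mathbf Qf_i$, so $Y^i$ has law $\mathbf Q$.

A general $f_i$ is a limit, in $L^1(\mathbf Q)$ and $\mathbf Q$-almost surely, of bounded nonnegative functions of finitely many entries. Fatou's lemma completes the proof. ∎

### Agreement and effective size

An agent's *estimate* of an arm means its sample average in Section 3.1 and its posterior mean in Section 3.2. In the Bayesian model, let $\Lambda_{i,\theta}(t)$ be the likelihood ratio of $\theta$ to $\theta^*$ for the rewards seen by agent $i$ through round $t$. The following argument is due to Bala and Goyal [3].

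**Lemma 5.** *Under either rule, almost surely on $\mathcal F$, every agent's estimate of arm 1 converges to a limit that is at most $\mu_2$. Moreover, every agent observes arm 1 only finitely often.*

**Proof of Lemma 5:** Almost surely, all estimates converge, and the estimate of an arm observed infinitely often converges to its true mean. For sample averages, this is the strong law applied to the tapes.

For posterior means, write $\Lambda_{i,\theta}$ as a product over the rows of the tape. Along each row the factor is a nonnegative supermartingale, so it has a finite limit. If row $k$ is read forever and $\nu_{\theta,k}\ne\nu_k$, that limit is zero, because the square root of the factor has geometrically decaying mean. The posterior therefore converges, and its limit charges only states with the true law for such an arm.

Suppose agent $i$ observes arm 1 infinitely often. If it pulled some $k\ne1$ infinitely often, its estimates of the two arms would tend to $\mu_1$ and $\mu_k$, contradicting the greedy rule. Hence $i$ eventually pulls only arm 1, and all its observers see arm 1 infinitely often. By strong connectivity, the network learns.

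On $\mathcal F$, therefore, every agent observes arm 1 finitely often and pulls some $k\ne1$ infinitely often. Its limiting estimate of arm 1 is then at most $\mu_k\le\mu_2$. ∎

**Lemma 6.** *(a) Every $\mathbb G$ satisfies $\max\{\gamma,d_{\max}\}\le\lambda\le\gamma\,d_{\max}$.*

*(b) If $\mathbb G$ is regular, then $\lambda=N$.*

*(c) If $\mathbb G$ is undirected, then $\lambda\ge2\sqrt N-1$. For each $N$, some connected undirected graph has $\lambda<2\sqrt N+1$.*

**Proof of Lemma 6:** Let $y$ attain the minimum in (1).

(a) The constraint for an agent of largest degree gives $\lambda\ge d_{\max}$. Every $\mathcal N_i$ contains some $j$ with $y_j\ge1$. These agents form a royal family of size at most $\lambda$. For the upper bound, put weight $d_{\max}$ on each member of a smallest royal family.

(b) The packing $z_i=1/d_i$ has value $N$.

(c) Let
$$H=\{j:y_j>1\},\qquad h=|H|,\qquad P=\sum_j(y_j-1)^+,\qquad Q=\sum_j(1-y_j)^+.$$
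Then $\lambda=N+P-Q$ and $\lambda\ge h+P$. The constraints in (1) say that
$$\sum_{j\in\mathcal N_i}(1-y_j)^+\le\sum_{j\in\mathcal N_i}(y_j-1)^+\le P\qquad\text{for all }i.\tag{3}$$
By (3), every $i$ with $y_i<1$ has a neighbor in $H$. Since $\mathbb G$ is undirected, the neighborhoods of the members of $H$ cover all such $i$. Summing (3) over $i\in H$ gives $Q\le hP$.

If $h=0$, then $\lambda=N\ge2\sqrt N-1$. Otherwise $(h-1)+P\le\lambda-1$, and so
$$N\le\lambda+(h-1)P\le\lambda+\frac{(\lambda-1)^2}4=\frac{(\lambda+1)^2}4.$$

For the example, let $h$ be the least positive integer with $h(h+1)\ge N$. Take a clique of $h$ agents and attach the other agents as leaves, at most $h$ to each clique member. Weight 2 on the clique is feasible in (1). Since $h(h-1)\le N-1$, we get $\lambda\le2h<2\sqrt N+1$. ∎

We can now prove the theorems.

**Proof of Theorem 1:** Let $A_i$ be the event that $\bar Y^i_1(n)\le\mu_2$ for some $n\ge d_i$. Agent $i$ sees $d_i$ samples of arm 1 in round 0. By Lemma 5, $\mathcal F\subseteq\bigcap_iA_i$ up to a null set. Lemmas 4 and 2 give, for every packing $z$,
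$$\mathbf P(\mathcal F)\le\prod_i\big(e^{-d_iI(\mu_2)}\big)^{z_i}.$$
Optimize over $z$ and apply Lemma 6. ∎

**Proof of Theorem 2:** Put $x=(\mu_1+\mu_2)/2$ and $\alpha=\Delta^2/2$. Let $L_{j,1}$ be the last $n$ with $\bar Y^j_1(n)\le x$. For $k\ne1$, let $L_{j,k}$ be the last $n$ with $\bar Y^j_k(n)\ge x$. Each is zero if no such $n$ exists. Let $W_j=\sum_kL_{j,k}$.

By Lemma 2, $\mathbf P(L_{j,k}\ge u)\le e^{-\alpha u}$ for all $u>0$. Hence $\mathbf Ee^{\alpha L_{j,k}/2}\le2$. The rows of a tape are independent, so
$$\mathbf E\,e^{\alpha W_j/2}\le2^M.\tag{4}$$
Call $j$ a *seed* if $L_{j,1}<d_j$. This is an event of the tape $Y^j$, and Lemma 2 gives
$$\mathbf P(j\text{ is not a seed})\le\min\{e^{-\alpha d_j},\,1-\Delta/2\}.\tag{5}$$
Let $\mathcal S$ be the event that a seed exists. By Lemma 4, $\mathbf P(\mathcal S^c)\le e^{-\alpha\lambda(\mathbb G)}$.

**Part I: spreading along a path.** We claim that if a simple path starts at $i$ and contains a seed, then
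$$K_i\le\sum_{j\text{ on the path}}W_j.\tag{6}$$
Let $\sigma_j$ be the first round $t\ge1$ before which $j$ has observed more than $L_{j,1}$ samples of arm 1. A seed has $\sigma_j=1$.

From round $\sigma_j$ on, the estimate of arm 1 at $j$ exceeds $x$. Agent $j$ can then pull $k\ne1$ only while it has observed at most $L_{j,k}$ samples of $k$, and each such pull raises that count. So from round $\sigma_j$ on, it makes at most $B_j=W_j-L_{j,1}$ suboptimal pulls.

Let $j'$ be a neighbor of $j$. In the $B_j+L_{j',1}$ rounds starting at $\sigma_j$, agent $j$ pulls arm 1 at least $L_{j',1}$ times. Agent $j'$ sees these pulls and also has its own initial sample. Hence
$$\sigma_{j'}\le\sigma_j+B_j+L_{j',1}.$$
Sum this inequality along the path from the seed to $i$, and use $K_i\le\sigma_i-1+B_i$. This proves (6).

**Part II: finding a seed nearby.** Fix $s\ge1$, and put $\ell=\lceil6s/\Delta\rceil$ and $D=\lceil s/\alpha\rceil$. We choose a deterministic family of at most $D^2$ shortest paths from $i$, each with at most $\ell$ vertices, such that
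$$\mathbf P(\mathcal S,\ \text{no chosen path contains a seed})\le e^{-s}.\tag{7}$$
Any neighborhood contains at most three vertices of a shortest path. Thus weight $1/3$ on the vertices of a shortest path is a packing.

If some agent is at distance $\ell-1$ from $i$, choose one shortest path to it. By (5) and Lemma 4, this path has no seed with probability at most $(1-\Delta/2)^{\ell/3}\le e^{-s}$.

Otherwise, all shortest paths from $i$ have fewer than $\ell$ vertices. Choose one shortest path to each member of a set $U$, defined as follows.

- If some agent $j$ has $d_j\ge D$, take $U=\{j\}$. This agent fails to be a seed with probability at most $e^{-\alpha D}\le e^{-s}$.
- If all $d_j<D$ and $N\ge D^2$, take any $D^2$ agents. Weight $1/D$ on $U$ is a packing of value at least $D$. So $U$ has no seed with probability at most $e^{-\alpha D}\le e^{-s}$.
- In the remaining case, $N<D^2$. Take $U=[N]$, which contains a seed on $\mathcal S$.

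This proves (7).

**Part III: the cost of the paths.** For one chosen path, (4) and Lemma 4 with weights $1/3$ give
$$\mathbf E\exp\Big(\frac\alpha6\sum_{j\text{ on the path}}W_j\Big)\le2^{M\ell/3}.$$
Let $w=50Ms/\Delta^3$. The probability that some chosen path has $\sum_jW_j>w$ is at most
$$\exp\Big(2\ln D+\frac{M\ell\ln2}3-\frac{25Ms}{6\Delta}\Big).\tag{8}$$
Since $s/\Delta\ge1$, we have $\ell\le7s/\Delta$ and $\ln D\le\ln3+2\ln(s/\Delta)\le2s/\Delta$. Using $M\ge2$,
$$2\ln D+\frac{M\ell\ln2}3+s\le\Big(\frac52+\frac{7\ln2}3\Big)\frac{Ms}\Delta<\frac{25Ms}{6\Delta}.$$
So (8) is at most $e^{-s}$. Together with (6) and (7), this proves the tail bound.

Integrating the tail gives $\mathbf E[K_i\mathbf 1_{\mathcal S}]\le50(1+2/e)M/\Delta^3\le87M/\Delta^3$. Finally, $R_i(T)\le\mathbf E[K_i\mathbf 1_{\mathcal S}]+T\,\mathbf P(\mathcal S^c)$. ∎

**Proof of Theorem 3:**

**Part A.** Let $y$ attain the minimum in (1), and put $\tau=1/(2N)$. Then $\tau y_j\le1/2$ for all $j$. Let arm 2 always pay $1-\tau$. Let arm 1 pay $1-\min\{E,1\}$, where $E$ is exponential with rate $\beta>1/\tau$. Then $\mu_1\ge1-1/\beta>\mu_2$.

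With probability $e^{-\beta\tau\lambda(\mathbb G)}$, the round-0 sample of each agent $j$ has $E_j>\tau y_j$. On this event,
$$\sum_{j\in\mathcal N_i}\min\{E_j,1\}>\tau\sum_{j\in\mathcal N_i}y_j\ge\tau d_i\qquad\text{for all }i.$$
Every estimate of arm 1 is then below $1-\tau$, and arm 1 is never pulled again. Hence $\mathbf P(\mathcal F)\ge e^{-\beta\tau\lambda(\mathbb G)}$. By Theorem 1, this also shows that $I(\mu_2)$ is finite.

On the other hand,
$$I(\mu_2)\ge\sup_{0\le s<\beta}\Big\{s\tau-\ln\frac\beta{\beta-s}\Big\}=\beta\tau-1-\ln(\beta\tau).$$
For large $\beta$, this gives $\beta\tau\le(1+\eta)I(\mu_2)$, which proves (a).

**Part B.** Fix an integer $r>2/\mu_2$, and let $g=\lceil\sqrt N\rceil$. If $N\le rg$, take the complete graph and call every agent a hub.

Otherwise, take a clique of $rg$ hubs, split into $g$ groups of size $r$. Assign each remaining agent to a group, with at most $g$ agents per group, and join it to the $r$ hubs of that group.

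In both cases there are at most $2r\sqrt N$ hubs and at most $(2r^2+r)N$ edges. Hubs make up a fraction at least $r/(r+1)$ of every neighborhood.

Generate rewards by giving each agent its own independent i.i.d. sequence for each arm, read in order. Call a hub *misleading* if its first sample of every arm other than 2 is zero, and all running averages of its arm-2 sequence exceed $\mu_2/2$. Hubs are misleading independently. By Lemma 2, each is misleading with probability at least
$$p=\big(1-e^{-\mu_2^2/2}\big)\prod_{k\ne2}(1-\mu_k)>0.$$
So all hubs are misleading with probability at least $p^{2r\sqrt N}$.

On this event, suppose that only arm 2 has been pulled since round 0. Then all agents have drawn the same number of samples of each arm. Every estimate of arm 2 is at least $\frac r{r+1}\cdot\frac{\mu_2}2>\frac1{r+1}$, and every other estimate is at most $\frac1{r+1}$. All agents therefore pull arm 2 in the next round. Induction proves (b). ∎

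**Proof of Corollary 1:** Lemma 6(a) shows that (ii) and (iii) are equivalent. Theorem 1 shows that (ii) implies (i).

If (iii) fails, then $\gamma\le D$ and $d_{\max}\le D$ along a subsequence, for some integer $D$. Let arm 2 always pay $1-1/(2D)$, and let arm 1 be Bernoulli with mean $1-1/(4D)$. With probability at least $(4D)^{-D}$, all members of a smallest royal family draw zero from arm 1 in round 0. Every estimate of arm 1 is then at most $1-1/D$, and arm 1 is never pulled again. So (i) fails. ∎

**Proof of Theorem 4:** Let
$$O_i(t)=\sum_\theta c_{i,\theta}\Lambda_{i,\theta}(t),\qquad Z_i(t)=\min\{1,O_i(t)\}.$$
In each round, $\Lambda_{i,\theta}$ is multiplied by a function of the rewards in $\mathcal N_i$ whose conditional mean is at most one. Since $u\mapsto\min\{1,u\}$ is concave and nondecreasing, $Z_i$ is a local supermartingale.

Write $\pi_i^t$ for the posterior. Keeping only $\theta^*$ and the states with $\mu_1(\theta)<\mu_2$, we get
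$$\sum_\theta\pi_i^t(\theta)\big(\mu_1(\theta)-\mu_2\big)\ge\pi_i^t(\theta^*)\,\Delta\,\big(1-O_i(t)\big).$$
The likelihood ratios have finite limits, so $O_i(t)$ converges and $\pi^t_i(\theta^*)$ has a positive limit. By Lemma 5, the left side has a nonpositive limit on $\mathcal F$. Hence $Z_i(t)\to1$ for every $i$, almost surely on $\mathcal F$. Lemma 3 and bounded convergence yield
$$\mathbf P(\mathcal F)\le\mathbf E\prod_iZ_i(1)^{z_i}.\tag{9}$$
By Lemma 1, the right side is at most $\prod_i(\mathbf EZ_i(1))^{z_i}$.

Let $V$ be the sum of the $n_i$ rewards of arm 1 that agent $i$ sees in round 1. If $c_{i,\theta}>0$, then $\mu_1(\theta)<\mu_2$. A change of measure and Hoeffding's lemma give
$$\mathbf E\big[O_i(1)e^{2\Delta V}\big]\le b_i\,e^{n_i(2\Delta\mu_2+\Delta^2/2)},\qquad\mathbf E\,e^{-2\Delta V}\le e^{n_i(-2\Delta\mu_1+\Delta^2/2)}.$$
By the Cauchy–Schwarz inequality,
$$\mathbf EZ_i(1)\le\mathbf E\sqrt{O_i(1)}\le\big(b_ie^{-n_i\Delta^2}\big)^{1/2}.$$
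This proves the first claim.

For the second claim, assume $m\ge1$, and let $d$ be the largest number of optimists in any neighborhood. If $d\ge\sqrt m$, put weight one on an agent whose neighborhood attains $d$. Otherwise, put weight $1/d$ on each optimist, which is a packing because $\mathbb G$ is undirected. Optimists have $b_i\le1$ and $n_i\ge1$, and their total weight is $m/d\ge\sqrt m$. In both cases the first claim gives the stated bound. ∎

**Proof of Corollary 2:** If all agents are optimists, Theorem 4 gives $\mathbf P(\mathcal F)\le e^{-\lambda(\mathbb G)\Delta^2/2}$.

Conversely, suppose $\gamma\le D$ and $d_{\max}\le D$ along a subsequence, and let $p=2^{-D}/10$. Use two states with common prior $(1/2,1/2)$. Arm 2 always pays $0.7$. Arm 1 is Bernoulli, with mean $1-p$ in the true state and mean $1/2$ in the other. All agents are optimists.

With probability at least $p^D$, a smallest royal family draws only zeros in round 1. Every agent's likelihood ratio is then at least $2^{-D}/p=10$. Its posterior mean of arm 1 is at most $6/11<0.7$, so arm 1 is never pulled again. ∎

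**Proof of Theorem 5:** Let $p_i$ be agent $i$'s prior probability of the true state, and put $u_i=(1-p_i)/p_i$. Almost surely, agent $i$ pulls arm 1 in round 1 exactly when $p_i>1/2$. Call such an agent an *experimenter*. Here $O_i(1)=u_i\Lambda$, where $\Lambda$ is the likelihood ratio of the trials that $i$ sees in round 1.

Suppose that $\mathcal N_i$ contains $s$ experimenters. Let $\mathbf E_0$ denote expectation when their $n_0s$ trials are fair coins. Since $\sqrt{(1/2+\epsilon)(1/2-\epsilon)}=\frac12\sqrt{1-4\epsilon^2}$, every $g\ge0$ satisfies
$$\mathbf E\,g(\Lambda)=\rho^s\,\mathbf E_0\big[\Lambda^{-1/2}g(\Lambda)\big].\tag{10}$$

**Part A.** Inequality (9) holds given the priors, and hence also after averaging over them. The pairs consisting of $p_j$ and agent $j$'s first reward are independent over $j$. Lemma 1 therefore gives
$$\mathbf P(\mathcal F)\le\prod_iq_i^{z_i},\qquad q_i=\mathbf E\min\{1,u_i\Lambda\}.$$

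Given the set of experimenters, $u_i$ and $\Lambda$ are independent. Averaging over $u_i$ turns $\min\{1,u_i\Lambda\}$ into $g_+(\Lambda)$ if $i$ is an experimenter, and into $g_-(\Lambda)$ otherwise, where
$$g_+(x)=2\int_{1/2}^1\min\Big\{1,\frac{x(1-p)}p\Big\}\,dp,\qquad g_-(x)=2\int_0^{1/2}\min\Big\{1,\frac{x(1-p)}p\Big\}\,dp.$$
Under $\mathbf E_0$, the variables $\Lambda$ and $1/\Lambda$ have the same law. So (10) gives
$$\mathbf E\,g_\pm(\Lambda)\le\rho^s\sup_{0<x\le1}h_\pm(x),\qquad h_\pm(x)=\frac{x^{-1/2}g_\pm(x)+x^{1/2}g_\pm(1/x)}2.$$

Direct integration shows that $g_+(x)+g_-(x)=2x\ln(1+1/x)$ for all $x>0$. For $x\le1$, it also gives $g_+(x)=(2\ln2-1)x$ and $g_-(1/x)=1$. Therefore
$$h_+(x)=\sqrt x\,\Big(\ln2-1+\frac{\ln(1+x)}x\Big)\le\ln2,\qquad h_-(x)=\sqrt x\,\Big(1+\ln\frac{1+1/x}2\Big)\le1.$$
The last inequality says that $\ln\frac{1+v^2}2\le v-1$ for $v=x^{-1/2}\ge1$. It holds because the two sides agree at $v=1$ and $2v/(1+v^2)\le1$.

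Each agent is an experimenter independently with probability $1/2$. Hence
$$q_i\le\Big(\frac{1+\rho}2\Big)^{d_i-1}\,\frac{1+\rho\ln2}2=\kappa\,\omega^{d_i}.$$
An optimal packing gives the first bound in (a). The packing $z_i=1/d$ gives the second.

**Part B.** On the complete graph, all agents have the same $\Lambda$. If $\Lambda>4N$ and all $u_i\ge1/(4N)$, then nobody pulls arm 1 after round 1.

Condition on the set of experimenters, and let $s$ be its size. The other agents have $u_i\ge1$. An experimenter has $u_i<1/(4N)$ with probability $2/(4N+1)$. So the condition on the $u_i$ holds with probability at least $1/2$, independently of $\Lambda$.

Write $\Lambda=\beta^J$, where $\beta=(1+2\epsilon)/(1-2\epsilon)$ and $J$ is the number of failures minus the number of successes. Let $f$ be the integer with the parity of $n_0s$ that satisfies $4N<\beta^f\le4N\beta^2$. Then $f=O(\ln N)$.

For large $N$ and $\rho N/4\le s\le N$, Stirling's formula shows that fair coins give $J=f$ with probability at least $c_1/\sqrt N$. Here $c_1>0$ depends only on $\epsilon$ and $n_0$. By (10),
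$$\mathbf P(\Lambda>4N\mid s)\ge\frac{c_1\rho^s}{2\beta N}.$$
Summing over $s$,
$$\mathbf P(\mathcal F)\ge\frac{c_1}{4\beta N}\sum_{s\ge\rho N/4}\binom Ns2^{-N}\rho^s=\frac{c_1\,\omega^N}{4\beta N}\;\mathbf P\Big(\mathrm{Bin}\Big(N,\frac\rho{1+\rho}\Big)\ge\frac{\rho N}4\Big).$$
The last probability tends to one, which proves (b) for large $N$. For the finitely many remaining $N$, there is no experimenter with probability $2^{-N}$, so it suffices to decrease $c$. ∎

## 5 Conclusion

We have characterized the networks on which agents who never explore find the best arm on every instance. The worst-case failure exponent is given by a linear program on the graph, and mutual observation alone makes its value at least $2\sqrt N-1$. The same method gives bounded individual regret over very long horizons and a proof of the Zollman effect.

The results have three limitations. The constant $\lambda(\mathbb G)$ is exact in the worst case over instances, and a particular instance may have a larger exponent on a given graph. We do not claim that the factor $\Delta^{-3}$ in Theorem 2 is optimal. Finally, Theorem 5 compares networks only when the population is large.
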